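# Approximation Error Enables Perfect Dimensionality Recovery in Bayesian PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) PCA recovers the true rank only above a signal strength that exceeds the spectral detection threshold. This gap has been attributed to the independence assumption of VB, which suggests that exact Bayesian learning would do better. We examine this by solving, in the large-scale limit, the family of Rényi variational bounds that connects the exact marginal likelihood (order $\beta=0$) to VB ($\beta=1$). The variational factors are unrestricted, all hyperparameters are estimated, and the model rank may be proportional to the matrix size. For every $0<\beta<1$, we prove perfect dimensionality recovery above an explicit sharp threshold, which decreases to the detection threshold as $\beta\to0$. At $\beta=0$, recovery breaks down. Under Gaussian noise, exact marginal likelihood maximization finds the true rank with limiting probability at most $1/2$, at every signal strength above the detection threshold. Under noise with large kurtosis, it usually prunes nothing from a model of fixed rank. The approximation error of VB is therefore responsible both for its low sensitivity and for its consistency.

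**Keywords:** variational Bayesian learning, Rényi divergence, principal component analysis, automatic relevance determination, perfect dimensionality recovery

## 1. Introduction

Bayesian PCA (Bishop, 1999a) selects the dimensionality by automatic relevance determination. Each component has its own prior scale, the scales are fitted by maximizing the marginal likelihood, and components with zero scale are discarded. In practice, the marginal likelihood is commonly replaced with its variational Bayesian (VB) bound (Bishop, 1999b). It has long been asked whether the resulting pruning reflects Bayesian inference or is an artifact of the approximation (MacKay, 2001).

Nakajima et al. (2015) proved that empirical VB (EVB) recovers the true rank precisely when the weakest signal reaches a threshold $\underline\tau(\alpha)$, where $\alpha$ is the aspect ratio of the matrix. Signals are already visible in the spectrum above $\sqrt\alpha$. For square matrices, the two thresholds are about $2.51$ and $1$. Those authors attributed the gap to the independence assumption, and left the comparison with exact Bayesian learning open.

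We carry out this comparison by replacing the independence constraint with a penalty on posterior dependence. The strength of the penalty is indexed by $\beta\in[0,1]$, and the resulting objective is the Rényi variational bound of Li and Turner (2016). The outcome is as follows.

| Method | Perfect recovery with probability tending to one |
|---|---|
| $\beta=1$ (EVB) | Above $\underline\tau$ (Nakajima et al., 2015) |
| $0<\beta<1$ | Above a sharp threshold $\underline\tau_\beta\in(\sqrt\alpha,\underline\tau)$ (Theorem 8) |
| $\beta\to0$ slowly | Above $\sqrt\alpha$ (Corollary 9) |
| $\beta=0$ (exact) | Fails everywhere above $\sqrt\alpha$ (Theorem 10) |

Weakening the independence assumption thus removes the whole gap, whereas dropping it destroys consistency.

The analysis of EVB rests on a closed-form solution for finite matrices, which is not available for $\beta<1$. Section 2 sets up the problem, and we then proceed in three steps:

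1. We solve the variational problem to leading order in Section 3.

   Gaussian hypercontractivity reduces the optimization over distributions to a finite-dimensional problem, which we solve exactly.

2. We determine when scales are exactly zero in Section 4.

   This is invisible at leading order. For $\beta>0$, the dependence penalty charges a weak component in proportion to its prior variance. For $\beta=0$, pruning requires the residual to pass a sphericity test.

3. We derive the recovery conditions in Section 5.

   The first two steps are deterministic, and random matrix theory verifies their assumptions.

Section 6 discusses related work and the scope of the results. All proofs are in the appendices.

## 2. Formulation

### 2.1 Probabilistic Matrix Factorization

An observed matrix $V\in\mathbb R^{L\times M}$, with $L\le M$, is modeled as
$$V=U+\mathcal E,\qquad U=BCA^\top,\qquad C=\operatorname{diag}(c_1,\dots,c_H),\quad c_1\ge\dots\ge c_H\ge0 .$$
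The entries of $A=(a_1,\dots,a_H)\in\mathbb R^{M\times H}$, $B=(b_1,\dots,b_H)\in\mathbb R^{L\times H}$ and $\mathcal E/\sigma$ are independent standard Gaussians. This is the model of Nakajima et al. (2015), with $c_h=c_{a_h}c_{b_h}$ in their notation. We write $p=p(V,A,B\mid C,\sigma^2)$ for the joint density, and measure the scales by
$$\nu_h=Lc_h^2/\sigma^2 .$$
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\gamma_i(\cdot)$ is the $i$-th largest singular value.

### 2.2 Interpolation between VB and Exact Bayesian Learning

For a trial density $r(A,B)$, let $F(r)=\langle\log(r/p)\rangle_r$ be the free energy, where $\langle\cdot\rangle_r$ denotes expectation. Let $\mathrm{MI}(r)$ be the mutual information between $A$ and $B$. For $0\le\beta<1$, define
$$-\log Z_\beta(C,\sigma^2)=\min_r\Big\{F(r)+\frac{\beta}{1-\beta}\,\mathrm{MI}(r)\Big\}.\tag{1}$$
Then $Z_0$ is the exact marginal likelihood, and $\beta=1$ corresponds to the VB constraint $\mathrm{MI}(r)=0$.

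The mutual information is the least Kullback–Leibler divergence from $r$ to a product density $q_Aq_B$. Minimizing over $r$ first therefore gives the Rényi form
$$Z_\beta(C,\sigma^2)=\max_{q_A,q_B}\Big(\int p^{1-\beta}\,q_A(A)^\beta q_B(B)^\beta\,dA\,dB\Big)^{1/(1-\beta)},\tag{2}$$
with the optimal $r$ proportional to $p^{1-\beta}(q_Aq_B)^\beta$.

We call a global maximizer $(\hat C,\hat\sigma^2)$ of $Z_\beta$, together with an optimal $\hat r$, a *$\beta$-EVB solution*. The rank estimator and the signal estimator are
$$\hat H=\#\{h:\hat c_h>0\},\qquad \hat U=\langle U\rangle_{\hat r}.$$
All results hold for every choice of solution.

### 2.3 Large-Scale Limit

Let $L,M\to\infty$ with $\alpha=L/M\in(0,1]$ fixed. By scale equivariance, we take the true noise variance to be one. Let $\mu$ be the Marčenko–Pastur law, with density $\sqrt{(y-\underline y)(\overline y-y)}/(2\pi\alpha y)$ between $\underline y=(1-\sqrt\alpha)^2$ and $\overline y=(1+\sqrt\alpha)^2$. Put
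$$y_i=\gamma_i(V)^2/M,\qquad x(\nu)=(1+\nu)(1+\alpha/\nu).$$

Fix a true rank $H^*\ge0$ and signal strengths $\nu_1^*\ge\dots\ge\nu^*_{H^*}>0$, of which $H^{**}$ exceed $\sqrt\alpha$. A sequence of matrices $V$ is *regular* if the following hold:

- **(R1)** The empirical law of the $y_i$ tends to $\mu$, $y_h\to x(\nu_h^*)$ for $h\le H^{**}$, and $y_{H^{**}+1}\to\overline y$.
- **(R2)** $y_{L-H^*}\to\underline y$ and $\sum_iy_i=L+O(1)$.

The model rank may depend on $M$. We assume throughout that, for a fixed $\delta>0$,
$$H^*\le H\le(1-\delta)L.\tag{3}$$
Along a regular sequence, solutions exist for all large $M$ (Appendix A).

## 3. Analytic-Form Solution in the Large-Scale Limit

### 3.1 Threshold

For $0\le w<1$ and $0\le\beta<1$, define
$$\phi_\beta(w)=\max_{0\le\rho<1}\Big\{\frac{\log(1-\rho^2)}{1-\beta}-2\log(1-\rho\sqrt w)\Big\}.\tag{4}$$
The maximizer is $\rho=2(1-\beta)\sqrt w\big/\big(1+\sqrt{1-4\beta(1-\beta)w}\big)$. In particular, $\phi_0(w)=-\log(1-w)$. Set $\phi_1=0$, and let
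$$\Psi_\beta(w)=\alpha\int\phi_\beta(wy)\,d\mu(y)\qquad(0\le w\le1/\overline y),$$
$$\Gamma_\beta(\nu)=\nu-\log(1+\nu)-\alpha\log(1+\nu/\alpha)+\Psi_\beta(1/x(\nu)),\qquad\Gamma_\beta(0)=0.\tag{5}$$
We will see that $M\Gamma_\beta(\nu)/2$ is the gain from keeping a signal of strength $\nu>\sqrt\alpha$. The positive zero of $\Gamma_1$ is the EVB threshold $\underline\tau$. The following lemma extends it to all $\beta$ (see Appendix A).

**Lemma 1** *For $0<\beta\le1$, $\Gamma_\beta$ has a unique positive zero $\underline\tau_\beta$. It is negative on $(0,\underline\tau_\beta)$ and positive beyond. The function $\Gamma_0$ vanishes on $[0,\sqrt\alpha]$ and is positive beyond. With $\underline\tau_0=\sqrt\alpha$, the map $\beta\mapsto\underline\tau_\beta$ is continuous and strictly increasing on $[0,1]$, and*
$$\underline\tau_\beta-\sqrt\alpha\sim\Big(\tfrac34\sqrt\alpha\,(1+\sqrt\alpha)^2\,|\Gamma_1(\sqrt\alpha)|\,\beta\Big)^{1/3}\qquad(\beta\to0).\tag{6}$$

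### 3.2 Solution

The next two results, proved in Appendix B, describe the solution for a fixed model rank.

**Theorem 2** *Fix $0\le\beta<1$ and $H$. Along a regular sequence, $\hat\sigma^2\to1$, the $\hat\nu_h$ are bounded, and*
$$\frac2M\log\frac{Z_\beta(\hat C,\hat\sigma^2)}{Z_\beta(0,\hat\sigma^2)}\to\Gamma^*:=\sum_{h\le H^{**}}\max\{\Gamma_\beta(\nu_h^*),0\}.$$
*Every limit point of $(\hat\nu_1,\dots,\hat\nu_H)$ contains all the $\nu_h^*>\underline\tau_\beta$, with multiplicity. Its other entries are as follows.*

- *If $\beta>0$, they are zeros and possibly some of the $\nu_h^*$ that equal $\underline\tau_\beta$.*
- *If $\beta=0$, they lie in $[0,\sqrt\alpha]$.*

*Moreover, $A^\top A/M$ and $B^\top B/L$ tend to the identity in $\hat r$-probability.*

Let $\omega_{a_h}$ and $\omega_{b_h}$ be the right and left singular vectors of $V$, and put
$$\theta_\beta(\nu)=\nu-w\Psi_\beta'(w)\quad\text{at } w=1/x(\nu).$$

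**Corollary 3** *If in addition $\beta>0$ and no $\nu_h^*$ equals $\underline\tau_\beta$, then*
$$\Big\|\frac{\hat U}{\sqrt M}-\sum_{h:\,\nu_h^*>\underline\tau_\beta}\frac{\theta_\beta(\nu_h^*)}{\sqrt{x(\nu_h^*)}}\,\omega_{b_h}\omega_{a_h}^\top\Big\|_F\to0 .$$

At one end, $\theta_1(\nu)=\nu$ gives the EVB shrinkage rule. At the other, $\theta_0(\nu)=\nu-\alpha/\nu$ gives the optimal singular value shrinker for squared loss (Gavish and Donoho, 2017).

## 4. Exact Pruning

Theorem 2 does not determine $\hat H$, because a scale can tend to zero without vanishing. It also does not allow $H$ to grow. For $\beta>0$, the following theorem removes both restrictions (see Appendix C).

**Theorem 4** *Fix $0<\beta<1$, and consider a regular sequence with model ranks satisfying (3). There are constants $\nu_0>0$ and $H_0$ such that, for all large $M$, each $\hat\nu_h$ is either zero or at least $\nu_0$, and $\hat H\le H_0$.*

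The reason for the first assertion is that a weak component of strength $\nu$ couples its two factors through the noise. The dependence penalty turns this coupling into a cost of order $\beta M\nu$.

For $\beta=0$, this linear cost is absent, and the quadratic term matters. That term involves
$$J(R)=\frac{\operatorname{tr}\big((RR^\top)^2\big)-2n\|R\|_F^2}{LM}+n,\qquad n=L+M+1,$$
a version of the sphericity statistic of John (1971). Appendix D proves the following necessary condition for pruning.

**Theorem 5** *Let $\beta=0$ and $H^{**}=H^*$, and fix an integer $k\ge0$. If $\hat H\le H^*+k<H$ along a regular sequence, then*
$$\limsup J(V)\le k+\frac1\alpha\sum_{h\le H^*}\nu_h^{*2}.$$

## 5. Performance Analysis

### 5.1 Random Matrix Theory

We now let $V=U^*+\mathcal E$. The matrix $U^*$ is deterministic, has rank $H^*$, and satisfies $\gamma_h(U^*)^2/M\to\nu_h^*$. The entries of $\mathcal E$ are independent draws from a fixed law with mean zero, variance one, and finite moments of all orders. Let $\kappa=\mathbb E\,\mathcal E_{11}^4-3$ be its excess kurtosis.

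**Proposition 6** *(Marčenko and Pastur, 1967; Bai and Yin, 1993; Ding, 2020, Theorem 2.2) In probability, the empirical eigenvalue law of $\mathcal E\mathcal E^\top/M$ tends to $\mu$, its extreme eigenvalues tend to $\underline y$ and $\overline y$, and $y_h\to x(\max\{\nu_h^*,\sqrt\alpha\})$ for $h\le H^*$.*

Ding states the last assertion for distinct strengths. The general case follows by a small perturbation of $U^*$ and Weyl's inequality.

**Proposition 7** *(Wang and Yao, 2013, Theorem 2.2) The statistic $LM\operatorname{tr}((\mathcal E\mathcal E^\top)^2)/\|\mathcal E\|_F^4-L-M$ converges in law to a Gaussian with mean $1+\kappa$ and variance $4$.*

### 5.2 Perfect Dimensionality Recovery Condition

The remaining results of this section are proved in Appendix E.

**Theorem 8** *Fix $0<\beta<1$. With probability tending to one,*
$$\#\{h:\nu_h^*>\underline\tau_\beta\}\le\hat H\le\#\{h:\nu_h^*\ge\underline\tau_\beta\}.$$
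*In particular, $\Pr(\hat H=H^*)$ tends to one if all $\nu^*_h>\underline\tau_\beta$, and to zero if some $\nu^*_h<\underline\tau_\beta$.*

**Corollary 9** *There is a positive sequence $\beta_M\to0$, depending only on $\alpha$ and the noise law, such that $\beta_M$-EVB satisfies $\Pr(\hat H=H^*)\to1$ whenever all $\nu_h^*>\sqrt\alpha$.*

Under Gaussian noise, $\sqrt\alpha$ is the limit of reliable detection (Onatski et al., 2013; Johnstone and Onatski, 2020). The entire gap of EVB is therefore due to the independence assumption.

### 5.3 Failure of Exact Bayesian Learning

Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 10** *Let $\beta=0$, and suppose that all $\nu_h^*>\sqrt\alpha$. For every fixed integer $k\ge0$ with $H>H^*+k$,*
$$\limsup\Pr(\hat H\le H^*+k)\le\Phi\Big(\frac{k-\kappa}2\Big).$$

Take $k=0$, so that the model has at least one spare component. The limiting recovery probability is then at most $1/2$ for Gaussian noise and below $0.07$ for Laplace noise. Since $\kappa\ge-2$, it is below $0.85$ for every noise law. These bounds do not improve with the signal strength.

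For fixed $H>H^*$, taking $k=H-H^*-1$ gives
$$\liminf\Pr(\hat H=H)\ge\Phi\Big(\frac{\kappa+H^*+1-H}2\Big).$$
Thus exact learning prunes nothing with positive probability, and this probability is close to one when $\kappa$ is large. In contrast, $\underline\tau_\beta$ does not depend on the noise law.

## 6. Discussion

### 6.1 Relation to Earlier Work

The objective is not new. Eq. (2) is the bound of Li and Turner (2016), and Eq. (1) is the two-block case of the method of Wu and Blei (2026). The duality between the two forms appears in Lapidoth and Pfister (2019). The first two papers compute Gaussian solutions for bivariate Gaussian targets. Lemma 11 contains the same computation, with global optimality deduced from Nelson (1973). Our contribution is the high-dimensional solution and its consequences for rank selection.

For $\beta=0$, the limit in Theorem 2 is analogous to the asymptotics of finite-rank spherical integrals (Guionnet and Maïda, 2005; Guionnet and Husson, 2022). We borrow Gaussian tilting from that literature. Diagonalizing a matrix problem through its stationarity conditions follows Nakajima et al. (2013).

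The closest precursors of Theorem 10 are Onatski et al. (2013) and Johnstone and Onatski (2020). They show that the likelihood ratio for a single subcritical spike has a random limit under Gaussian noise, and the latter discuss the resulting poor behavior of the maximum likelihood estimator. The value $1/2$ is also familiar from boundary problems in regular models (Chernoff, 1954). Theorem 10 covers the unconstrained global maximizer, with true signals present, non-Gaussian noise, and a growing model rank.

Other studies of Bayesian dimension selection address different questions. Chérief-Abdellatif (2019) bounds estimation error after selection by the VB bound. Elvira et al. (2017) prove inconsistency under a nonparametric prior, and Drton et al. (2026) study model selection asymptotics for probabilistic PCA. Hoyle (2008) analyzes a Laplace approximation on the limiting spectrum, where the fluctuation of $J$ is absent. Consistent eigenvalue-based rules are also known (Passemier and Yao, 2012). Corollary 9 shows that free energy minimization reaches the detection threshold with no separate testing step.

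### 6.2 Scope

We treat global maximizers and a fixed true rank. Theorem 10 concerns the rank given by the nonzero fitted scales. For fixed $H$, Theorem 2 shows that the spurious scales are asymptotically at most $\sqrt\alpha$, so an external threshold could remove them. We do not claim that the bound in Theorem 10 is sharp, and we do not determine how fast $\beta_M$ may decrease.

## 7. Conclusion

We determined the recovery threshold of Bayesian PCA along a path from VB to exact learning. The threshold falls continuously to the detection limit, but consistency is lost at the exact endpoint. Reliable pruning in this model is produced by the approximation, and an arbitrarily small fixed penalty on posterior dependence suffices to produce it.

## Appendix A. Preliminaries and Proof of Lemma 1

In Appendices A–D, the matrices form a regular sequence and $M$ is large. The letter $K$ denotes positive constants that may change from line to line. They may depend on $\alpha,\beta,\delta$ and the sequence, but not on $M$ or a growing $H$. We put $d=\lfloor\delta L/2\rfloor$. By (R1) and (3),
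$$\|V\|\le K\sqrt M,\qquad\gamma_{H+d}(V)\ge\sqrt M/K.\tag{7}$$

### A.1 The Rényi Functional

For $f(A,B)\ge0$, let $\mathcal N(f)$ be the supremum in (2) with $p$ replaced by $f$. Brackets $\langle\cdot\rangle$ denote expectation under an optimal $r$. We use four properties.

- **(N1)** $\mathcal N$ is monotone and homogeneous, and $\mathcal N^{1-\beta}$ is subadditive. By Hölder's inequality, $\mathcal N(f)\le\int f$ and $\mathcal N(f^\lambda g^{1-\lambda})\le\mathcal N(f)^\lambda\mathcal N(g)^{1-\lambda}$ for $0<\lambda<1$.
- **(N2)** Under an invertible linear substitution in $A$, or in $B$, $\mathcal N$ acquires the same Jacobian factor as an integral.
- **(N3)** If the coordinates of $A$ and of $B$ are each split into two groups, then $\mathcal N(f)\le\mathcal N_1(\mathcal N_2(f))$, where $\mathcal N_i$ acts on the $i$-th groups. This follows by factoring $q_A$ and $q_B$ into marginals and conditionals. Equality holds for products, so columns with $c_h=0$ can be deleted.
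- **(N4)** $\langle(f/p)^{1-\beta}\rangle\le(\mathcal N(f)/Z_\beta)^{1-\beta}$, because $r=p^{1-\beta}(q_Aq_B)^\beta/Z_\beta^{1-\beta}$.

For $\beta>0$, the maximum in (2) is attained. Indeed, the kernel $p^{1-\beta}\in L^{1/(1-\beta)}$ defines a compact bilinear form on the reflexive space $L^{1/\beta}\times L^{1/\beta}$. Also, (N1) gives $|\mathcal N(f)^{1-\beta}-\mathcal N(g)^{1-\beta}|\le(\int|f-g|)^{1-\beta}$, so $Z_\beta$ is continuous in $(C,\sigma^2)$.

**Lemma 11** *Let $0\le w<1$ and $f(a,b)=(2\pi)^{-1}\exp(-a^2/2-b^2/2+\sqrt w\,ab)$ on $\mathbb R^2$. Then $2\log\mathcal N(f)=\phi_\beta(w)$. An optimal $r$ is a centered Gaussian with both variances equal to $1+w\phi_\beta'(w)$. Furthermore,*
$$0\le\phi_\beta'\le(1-\beta)\phi_0',\qquad\Big(1-\frac\beta{1-\beta}\Big)\phi_0\le\phi_\beta\le(1-\beta)\phi_0.\tag{8}$$

*Proof.* The cases $\beta=0$ and $w=0$ are immediate. Otherwise, put $g=\sqrt w$. The $\rho$-derivative in (4) has the sign of $\beta g\rho^2-\rho+(1-\beta)g$. This polynomial is positive at $0$ and negative at both $1$ and $(1-\beta)/\beta$. The maximizer is its smaller root, so
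$$g=\frac{\rho}{1-\beta+\beta\rho^2},\qquad\rho<\frac1\beta-1 .$$

Let $r_0$ be the centered Gaussian with correlation $\rho$ and variances $s=1/(1-g\rho)$, and let $q_0$ be its marginal. Comparing quadratic forms and normalizations gives
$$f^{1-\beta}q_0(a)^\beta q_0(b)^\beta=e^{(1-\beta)\phi_\beta(w)/2}\,r_0 .$$
The hypercontractive inequality of Nelson (1973) states that $\langle F_1(a)F_2(b)\rangle_{r_0}\le\|F_1\|_{L^t(q_0)}\|F_2\|_{L^t(q_0)}$ when $\rho\le t-1$. Take $t=1/\beta$, $F_1=(q_A/q_0)^\beta$ and $F_2=(q_B/q_0)^\beta$. Both norms equal one, so $q_A=q_B=q_0$ is optimal among all densities.

Differentiating (4) in $w$ gives
$$w\phi_\beta'=s-1=\frac{\rho^2}{(1-\beta)(1-\rho^2)},\qquad w\phi_0'=\frac{w}{1-w}=\frac{\rho^2}{(1-\rho^2)((1-\beta)^2-\beta^2\rho^2)} .$$
This proves the derivative bound, and integration gives the upper bound on $\phi_\beta$. For the lower bound, take $\rho=g$ in (4). ∎

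### A.2 Proof of Lemma 1

The standard formula for the Stieltjes transform of $\mu$ reads
$$\alpha\int\frac{y}{x(\nu)-y}\,d\mu(y)=\min\{\nu,\alpha/\nu\}.$$
Hence $\theta_0(\nu)=\max\{\nu-\alpha/\nu,0\}$. Differentiating (5) gives
$$\Gamma_\beta'=\theta_\beta\,x'/x.\tag{9}$$
This proves the assertion about $\Gamma_0$, and shows that $\Psi_0(1/\overline y)=-\Gamma_1(\sqrt\alpha)$.

For $\beta>0$, Eq. (8) gives $\Gamma_\beta<\Gamma_0=0$ on $(0,\sqrt\alpha]$. Beyond $\sqrt\alpha$, it gives $\theta_\beta\ge\theta_0>0$. Since $\Gamma_\beta\ge\Gamma_1\to\infty$, there is a unique positive zero. For $w>0$, $\phi_\beta(w)$ is continuous and strictly decreasing in $\beta\in[0,1]$. Dominated convergence then gives the continuity and monotonicity of $\underline\tau_\beta$.

Finally, (8) implies $\Gamma_0(\underline\tau_\beta)\sim\beta|\Gamma_1(\sqrt\alpha)|$. By (9), $\Gamma_0(\sqrt\alpha+t)\sim4t^3/(3\sqrt\alpha(1+\sqrt\alpha)^2)$ as $t\downarrow0$. These two relations prove (6). ∎

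### A.3 A Priori Bounds

**Lemma 12** *If $\|V\|/\sqrt M$, $\sigma$ and $1/\sigma$ are bounded, then uniformly in $C$ and $H\le L$,*
$$\big\langle\exp\big((\|A\|^2+\|B\|^2+\|U\|^2)/K\big)\big\rangle\le e^{KM}.$$

*Proof.* For a unit vector $v\in\mathbb R^M$, replace $A$ by $A'=(I-vv^\top/2)A$. This reduces $\|A\|_F^2$ by $\frac34\|A^\top v\|^2$. It reduces $\|V-U\|_F^2$ by
$$\tfrac34\|Uv\|^2-v^\top V^\top Uv\ge\tfrac12\|Uv\|^2-\|V\|^2 .$$
By (N2), the function $f(A,B)=p(V,A',B)$ has $\mathcal N(f)=2^HZ_\beta$. Thus (N4) gives
$$\big\langle\exp\big((\|A^\top v\|^2+\|Uv\|^2)/K\big)\big\rangle\le e^{KM}.$$
Sum over a $1/2$-net of at most $5^M$ unit vectors. Treat $B$ in the same way, and combine the bounds by Cauchy–Schwarz. ∎

**Lemma 13** *Solutions exist, and they satisfy*
$$K^{-1}\le\hat\sigma^2\le K,\qquad\hat\sigma^2=\frac{\langle\|V-U\|_F^2\rangle}{LM},\qquad\sum_h\log(1+\hat\nu_h)\le K\hat H.\tag{10}$$
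*If $\hat H$ is bounded, then $\hat\sigma^2\to1$.*

*Proof.* Let $C$ have rank $k$. Then $\|V-U\|_F^2\ge M\sum_{i>k}y_i$. Since $Z_\beta\le Z_0$, the inequality $Z_\beta(C,\sigma^2)\ge Z_\beta(0,1)$ implies
$$\log\sigma^2+\frac1{L\sigma^2}\sum_{i>k}y_i\le\frac1L\sum_iy_i .$$
By (R1) and (3), this bounds $\sigma^2$ on both sides. For bounded $k$, it forces $\sigma^2\to1$.

Next let $\tilde B=BC/\sigma$. Integrating out $A$ gives
$$Z_0(C,\sigma^2)\le Z_0(0,\sigma^2)\,e^{k\|V\|^2/(2\sigma^2)}\,\mathbb E\det(I+\tilde B^\top\tilde B)^{-M/2},$$
where the expectation is over the prior. By successive Schur complements, the determinant is at least $\prod_{h\le k}(1+\nu_ht_h)$. Here $Lt_h$ is the squared distance from $b_h$ to the span of the earlier columns. These are independent chi-square variables with at least $d$ degrees of freedom.

We have $1+\nu t\ge(1+\nu)\min\{1,t\}$ and $\mathbb E\,t_h^{-d/4}\le e^{KM}$. Replacing the exponent $-M/2$ by $-d/4$ therefore gives
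$$Z_\beta(C,\sigma^2)\le Z_\beta(0,\sigma^2)\,e^{KMk}\prod_h(1+\nu_h)^{-d/4}.$$
This proves the last bound in (10). It also confines the maximization to a compact set, which proves existence. The identity for $\hat\sigma^2$ follows by minimizing (1) in $\sigma^2$ with $\hat r$ and $\hat C$ fixed. ∎

## Appendix B. Proof of Theorem 2 and Corollary 3

Here $H$ is fixed and $\sigma^2\to1$. By (N2), we may rotate so that $X=V/(\sigma\sqrt M)$ is diagonal, with entries $\sqrt{x_i}$, where $x_i=y_i/\sigma^2$. Put
$$T=\operatorname{diag}(\sqrt{\nu_h}),\qquad G_A=A^\top A/M,\qquad G_B=B^\top B/L .$$
The function $f=p/Z_\beta(0,\sigma^2)$ is
$$f=(2\pi)^{-(L+M)H/2}\exp\Big(\frac{\operatorname{tr}(TB^\top XA)}{\sqrt\alpha}-\frac M2\operatorname{tr}(TG_ATG_B+G_A+\alpha G_B)\Big).\tag{11}$$

### B.1 Lower Bound

**Lemma 14** *Set $\nu_h=\nu_h^*$ when $\nu_h^*>\underline\tau_\beta$, and set all other scales to zero. Then $\liminf\frac2M\log\mathcal N(f)\ge\Gamma^*$.*

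*Proof.* Delete the zero columns. We construct a trial density under which the pairs $(a_h,b_h)$ are independent. For one pair, write $\nu=\nu_h$, $z=x(\nu)$, $u=1+\nu$ and $v=1+\nu/\alpha$, so that $\alpha uv=\nu z$. Define
$$f_h(a,b)=(2\pi)^{-(L+M)/2}\exp\big(-u\|a\|^2/2-v\|b\|^2/2+\sqrt{\nu/\alpha}\;b^\top Xa\big).$$

For $H^{**}<i\le L$, independently give the $i$-th coordinates of $(\sqrt u\,a,\sqrt v\,b)$ the optimal law of Lemma 11 with $w=x_i/z$. Let their other coordinates be independent standard Gaussians. Then add $\sqrt{M\theta_\beta(\nu)}$ to the $h$-th coordinate of both $\sqrt u\,a$ and $\sqrt v\,b$. Call the resulting law $r_h$.

The shift preserves entropy and mutual information. It changes $\langle\log f_h\rangle_{r_h}$ by $M\theta_\beta(\nu)(\sqrt{x_h/z}-1)=o(M)$. Therefore
$$\frac2M\Big(\Big\langle\log\frac{f_h}{r_h}\Big\rangle_{r_h}-\frac\beta{1-\beta}\mathrm{MI}(r_h)\Big)\to-\log u-\alpha\log v+\Psi_\beta(1/z)=\Gamma_\beta(\nu)-\nu .$$

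The variances in Lemma 11 and the definition of $\theta_\beta$ show that the means of $\|a\|^2/M$ and $\|b\|^2/L$ tend to one. The coordinate variances are bounded, and different columns are shifted in different coordinates. Hence $G_A,G_B\to I$ in $L^2$. It follows that
$$\frac2M\Big(\log f-\sum_h\log f_h\Big)=\operatorname{tr}(T^2G_A+T^2G_B-TG_ATG_B)$$
has expectation tending to $\sum_h\nu_h$. Eq. (1) completes the proof. ∎

### B.2 Reduction to Finite Dimensions

For $m>-\alpha$, let $e(m)=2m-\log(1+m)-\alpha\log(1+m/\alpha)$. For $\nu\ge0$, define
$$j(\nu)=\inf\Big\{e(m)+\Psi_\beta\Big(\frac{\nu}{(1+m)(\alpha+m)}\Big):\ m>-\alpha,\ (1+m)(\alpha+m)>\overline y\nu\Big\}.\tag{12}$$
The function $j$ is finite and upper semicontinuous, and $j(0)=0$. Since $\Psi_\beta$ is increasing, allowing equality in the last constraint does not change the infimum.

Let $A_1$ and $B_1$ be the first $H^{**}$ rows of $A/\sqrt M$ and $B/\sqrt L$. Let $A_2$ and $B_2$ be the remaining rows of $A$ and $B$. Put
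$$S_A=A_2^\top A_2/M,\qquad S_B=B_2^\top B_2/L,\qquad\xi=(A_1,B_1,S_A,S_B).$$

Suppose that $T$ converges, and use the same letter for its limit. When $S_A,S_B\succ0$, take a singular value decomposition $S_A^{1/2}TS_B^{1/2}=O_ASO_B^\top$, with $S=\operatorname{diag}(s_h)$. Set
$$\tilde A=A_1S_A^{-1/2}O_A,\quad\tilde B=B_1S_B^{-1/2}O_B,\quad P=I+\tilde A^\top\tilde A,\quad Q=I+\tilde B^\top\tilde B .$$
With $X_1=\operatorname{diag}\big(\sqrt{x(\nu_h^*)}\big)_{h\le H^{**}}$, define
$$\Omega=2\operatorname{tr}(X_1\tilde AS\tilde B^\top)-\operatorname{tr}(PSQS)-\log\det P-\alpha\log\det Q+\sum_hj(s_h^2),$$
$$\Omega_T(\xi)=\Omega-\Delta(G_A)-\alpha\Delta(G_B),\qquad\Delta(G)=\operatorname{tr}(G-I)-\log\det G\ge0 .$$
Set $\Omega_T=-\infty$ when $S_A$ or $S_B$ is singular. Then $\Omega_T$ is upper semicontinuous. Note that $PSQS$ and $TG_ATG_B$ have the same eigenvalues.

**Lemma 15** *Under (R1), every compact set $\mathcal K$ satisfies*
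$$\limsup\frac2M\log\mathcal N(f\,1_{\xi\in\mathcal K})\le\max_{\mathcal K}\Omega_T .$$

*Proof.* By compactness and subadditivity, it suffices to bound the contribution of a small neighborhood of each point $\xi$.

Suppose first that $S_A$ or $S_B$ is singular at this point. The function $f$ is at most $e^{KM}$ times the prior density. Under the prior, $\mathbb E(\det S_A)^{-L/4}\le e^{KM}$ by the chi-square factorization of a Wishart determinant, and likewise for $S_B$. Markov's inequality makes the exponential rate arbitrarily negative on a small neighborhood.

Otherwise, freeze $S_A,S_B,O_A,O_B$ at the given point, and substitute
$$A_2=A'O_A^\top S_A^{1/2},\qquad B_2=B'O_B^\top S_B^{1/2}.$$
On the scale $\frac2M\log$, the Jacobians contribute $\log\det S_A+\alpha\log\det S_B+o(1)$. Up to $o(M)$, the part of the exponent in (11) that is not a function of $\xi$ becomes $\alpha^{-1/2}\sum_hs_hb_h'^\top X_2a_h'$, where $X_2$ is the lower block of $X$.

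In the neighborhood, $\|a_h'\|^2/M$ and $\|b_h'\|^2/L$ are close to one. Choose $m$ nearly optimal for $j(s_h^2)$, and put $u=1+m$ and $v=1+m/\alpha$. At an arbitrarily small cost in the rate, we may insert the factor
$$\exp\big(u(M-\|a_h'\|^2)/2+v(L-\|b_h'\|^2)/2\big).$$

Freeze the continuous functions of $\xi$, and then drop the restrictions on $A'$ and $B'$. By (N2), (N3) and Lemma 11, column $h$ contributes at most
$$u-\log u+\alpha(v-\log v)+\frac1M\sum_{i>H^{**}}\phi_\beta\Big(\frac{s_h^2x_i}{\alpha uv}\Big)+o(1).$$
The limit is arbitrarily close to $1+\alpha+j(s_h^2)$. The first $H^{**}$ rows range over a set of polynomial volume, which does not affect the rate. Since $\det G_A=\det S_A\det P$ and $\det G_B=\det S_B\det Q$, the contributions sum to $\Omega_T(\xi)$, up to an arbitrarily small error. ∎

### B.3 Solution of the Finite-Dimensional Problem

**Lemma 16** *We have $\Omega\le\Gamma^*$. If equality holds, the eigenvalues $\lambda_h$ of $PSQS$ satisfy $\sum_h\Gamma_\beta(\lambda_h)=\Gamma^*$, and those exceeding $\sqrt\alpha$ form a sub-multiset of the $\nu_h^*$.*

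*Proof.* Fix $S$. Since $\operatorname{tr}(PSQS)\ge\|\tilde AS\tilde B^\top\|_F^2$, the first two terms of $\Omega$ have a sum bounded above. The determinant terms then ensure that a maximizer $(\tilde A,\tilde B)$ exists. It suffices to consider maximizers. Columns with $s_h=0$ enter only the determinants, so they vanish. We delete them and assume $S\succ0$.

*Diagonalization.* Put $\Lambda_A=SQS+P^{-1}$, $\Lambda_B=SPS+\alpha Q^{-1}$ and $N=PSQS$. The stationarity conditions are
$$X_1\tilde BS=\tilde A\Lambda_A,\qquad X_1\tilde AS=\tilde B\Lambda_B.\tag{13}$$
With $D=\Lambda_A-I$ and $D'=\Lambda_B-\alpha I$, they give
$$\tilde A^\top X_1\tilde BS=(P-I)\Lambda_A=N-D,\qquad S\tilde A^\top X_1\tilde B=SPSQ-D'.\tag{14}$$
Hence $SD=D'S$, and by transposition $DS=SD'$. Thus $S(D-D')+(D-D')S=0$. It follows that $D=D'$ and that $D$ commutes with $S$. After a rotation within the eigenspaces of $S$, we have $D=\operatorname{diag}(m_h)$ with $m_h>-\alpha$.

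Let $z_h=(1+m_h)(\alpha+m_h)/s_h^2$. By (13), the $h$-th columns of $\tilde A$ and $\tilde B$ lie in the kernel of $X_1^2-z_hI$. Therefore $P$, $Q$ and $N$ are block diagonal, with one block for each value $z$ of the $z_h$. In that block, $P-I$ has rank at most
$$n_z=\#\{h\le H^{**}:x(\nu_h^*)=z\}.$$

The identities $P\Lambda_A=N+I$ and $S^{-1}\Lambda_BQS=N+\alpha I$ imply
$$(N+\alpha I)N^{-1}(N+I)=S^{-1}\Lambda_BS^{-1}\Lambda_A=\operatorname{diag}(z_h).$$
The eigenvalues of $N$ are positive, and those in block $z$ solve $x(\lambda)=z$. In particular, $z\ge\overline y$. Taking determinants in the same two identities, and the trace in (14), gives
$$\Omega=\sum_h\big(\Gamma_1(\lambda_h)+j(s_h^2)-e(m_h)\big).\tag{15}$$
We may pair eigenvalues with indices arbitrarily within each block. Taking $m=m_h$ in (12) bounds the $h$-th summand by $\Gamma_\beta(\lambda_h)$.

*Counting large eigenvalues.* Suppose that the root $\lambda>\sqrt\alpha$ of $x(\lambda)=z$ occurs $n_z+t$ times, with $t>0$. By (14), $N$ is similar to $D+\Lambda_A^{1/2}(P-I)\Lambda_A^{1/2}$. In block $z$, the second term is positive semidefinite of rank at most $n_z$, and $\lambda$ is the largest eigenvalue. Weyl's inequalities show that at least $t$ of the $m_h$ in this block equal $\lambda$.

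For those indices, $s_h^2=\lambda$. Pair them with the $t$ surplus eigenvalues. Each such summand in (15) equals $j(\lambda)-\lambda$.

This quantity is negative. To see this, choose $m>\sqrt\alpha$ with $(1+m)(\alpha+m)=\overline y\lambda$. Since $\Psi_\beta(1/\overline y)\le-\Gamma_1(\sqrt\alpha)$,
$$j(\lambda)-\lambda\le e(m)-\Gamma_1(\sqrt\alpha)-(1+m)(\alpha+m)/\overline y .$$
The right side vanishes at $m=\sqrt\alpha$. Beyond that point, its derivative is $(1+\alpha+2m)(1/x(m)-1/\overline y)<0$.

Thus surplus eigenvalues contribute negatively. Eigenvalues at most $\sqrt\alpha$ contribute at most zero, by Lemma 1. The rest form a sub-multiset of the $\nu_h^*$ and contribute at most $\Gamma^*$. Both assertions follow. ∎

### B.4 Proof of Theorem 2

By Lemma 13, $\hat\sigma^2\to1$ and the $\hat\nu_h$ are bounded. Pass to a subsequence on which they converge. Lemma 12 gives a compact $\mathcal K$ with $\hat r(\xi\in\mathcal K)\to1$. By (N4), restricting $f$ to $\mathcal K$ does not change its exponential rate.

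Optimality of $\hat C$ and Lemmas 14–16 now show that this rate is $\Gamma^*$, and that $\max_{\mathcal K}\Omega_T=\Gamma^*$. At a maximizer, $G_A=G_B=I$ and $\Omega=\Gamma^*$. The eigenvalues in Lemma 16 are then the limits of the $\hat\nu_h$, and Lemma 1 gives their description.

On the part of $\mathcal K$ where $\|G_A-I\|+\|G_B-I\|\ge\eta>0$, the maximum of $\Omega_T$ is below $\Gamma^*$. By Lemma 15 and (N4), that part has vanishing $\hat r$-probability. ∎

### B.5 Proof of Corollary 3

Freeze $\hat C$ and $\hat\sigma$, and regard $\mathcal G(X)=\frac2M\log\mathcal N(f)$ as a function of $X$. For any sequences of unit vectors $u,v$, using $\hat r$ as a trial density gives
$$\mathcal G(X+tuv^\top)\ge\mathcal G(X)+2t\,u^\top\hat Uv/(\hat\sigma\sqrt M).$$

Define $g(\sqrt{x(\nu)})=\max\{\Gamma_\beta(\nu),0\}$ for $\nu\ge\sqrt\alpha$, and $g=0$ below $\sqrt{\overline y}$. Along subsequences, the perturbed matrices satisfy (R1) with perturbed strengths. Lemmas 12, 15 and 16 therefore give
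$$\mathcal G(X+tuv^\top)\le\sum_ig\big(\gamma_i(X+tuv^\top)\big)+o(1).$$

By (9), $g'=2\theta_\beta/\sqrt x$ above the threshold. The singular values of $X$ stay away from the threshold, and those above it form isolated clusters. For small $t$, first-order perturbation of each cluster bounds the right side by
$$\Gamma^*+2t\,u^\top U_0v+O(t^2)+o(1),$$
where $U_0$ is the sum in the corollary. Let $M\to\infty$, and then let $t\to0$ from both sides. This gives $\|\hat U/\sqrt M-U_0\|\to0$. The nuclear norm of the difference is bounded by Lemma 12, so its Frobenius norm also tends to zero. ∎

## Appendix C. Proof of Theorem 4

Throughout this appendix, the hyperparameters are those of a solution.

### C.1 Weak Components Vanish

Suppose that $0<\nu=\hat\nu_h\le1$. Write $c=\hat c_h$, $\sigma=\hat\sigma$ and $R=V-\sum_{i\ne h}\hat c_ib_ia_i^\top$. With $p(a)p(b)$ denoting the prior of one pair of columns, let
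$$\zeta(R)=\mathcal N_{a,b}\Big(p(a)p(b)\exp\Big(\frac{c\,b^\top Ra}{\sigma^2}-\frac{c^2\|a\|^2\|b\|^2}{2\sigma^2}\Big)\Big).$$
By (N3), $\mathcal N(p/\zeta)$ is at most the value of $Z_\beta$ with component $h$ deleted. By optimality, this is at most $Z_\beta(\hat C,\hat\sigma^2)$. Property (N4) and Jensen's inequality give
$$\langle\log\zeta(R)\rangle\ge0.\tag{16}$$
We show that (16) fails for small $\nu$.

Put $\lambda=1-\beta/2$, $w_i=\nu\gamma_i(R)^2/(L\sigma^2)$ and $\vartheta=M\nu/(2(1-\lambda))$. Let $s=\|a\|^2/M$ and $t=\|b\|^2/L$ have their prior laws. If $w_1<\lambda^2$, then (N1)–(N3) and Lemma 11 give
$$\log\zeta\le\frac\lambda2\sum_i\phi_\beta(w_i/\lambda^2)+(1-\lambda)\log\mathbb E\,e^{-\vartheta st}.$$
We have $st\ge1+\log s+\log t$. The formula for negative chi-square moments therefore gives
$$\log\mathbb E\,e^{-\vartheta st}\le-\vartheta+K\vartheta(1+\vartheta)/M\qquad(\vartheta\le L/4).$$
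Thus, by (8), for small $\nu$ and on the event $\|R\|\le K_1\sqrt M$,
$$\log\zeta\le\frac{M\nu}2\Big(\frac{1-\beta}{\lambda(1-K\nu)}\,\frac{\|R\|_F^2}{LM\sigma^2}-1+K\nu+\frac KM\Big).\tag{17}$$

Outside this event, we use a cruder bound. If $w_1\le1/2$, then $\zeta\le\prod_i(1-w_i)^{-1/2}\le e^{Lw_1}$. In all cases, $\zeta\le e^{\|R\|^2/(2\sigma^2)}$. Together these give
$$\log\zeta\le w_1\big(L+\|R\|^2/\sigma^2\big).$$
Since $\|R\|\le\|V\|+\|U\|+K\|A\|\|B\|/\sqrt M$, Lemma 12 shows that this event's complement contributes at most $\nu\,o(1)$ to (16) when $K_1$ is large. The $o(1)$ is uniform in $\nu\le1$.

Finally, $\|R\|_F\le\|V-U\|_F+c\|A\|\|B\|$. Eq. (10) and Lemma 12 give $\langle\|R\|_F^2\rangle\le(1+o(1))LM\sigma^2$. Averaging (17), and using $(1-\beta)/\lambda\le1-\beta/2$, we obtain
$$\langle\log\zeta\rangle\le\frac{M\nu}2\Big(-\frac\beta2+K\nu+o(1)\Big).$$
This contradicts (16) for all $0<\nu<\nu_0$, where $\nu_0$ is a constant.

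### C.2 Each Remaining Component Has a Cost

**Lemma 17** $\ \log Z_\beta(\hat C,\hat\sigma^2)\le\log Z_0(\hat C,\hat\sigma^2)-M\hat H/K+K$.

*Proof.* By Section C.1 and (10), there is a set $\mathcal I$ of $k\ge\hat H/2$ indices with $\nu_0\le\hat\nu_h\le K$. Let $\pi=p/Z_0$ be the exact posterior, and let $q=q_Aq_B$ be optimal in (2). By Lemma 12, the set
$$\mathcal B=\{\|A\|,\|B\|,\|U\|\le K_1\sqrt M\}$$
has $\hat r$-probability at least $1/2$ for large $K_1$. Hölder's inequality gives
$$\frac12\Big(\frac{Z_\beta}{Z_0}\Big)^{1-\beta}\le\int_{\mathcal B}\pi^{1-\beta}q^\beta\le\Big(\int_{\mathcal B}\sqrt{\pi q}\Big)^{2\min\{\beta,1-\beta\}}.$$
It suffices to bound the last integral by $2e^{-Mk/K}$.

Condition on the columns outside $\mathcal I$, at any value that occurs in $\mathcal B$. The conditional $q$ is still a product. By Cauchy–Schwarz, a uniform bound on the conditional integrals suffices. Let $W=V-\sum_{h\notin\mathcal I}\hat c_hb_ha_h^\top$. By (7), the definition of $\mathcal B$ and Weyl's inequality,
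$$\|W\|\le K\sqrt M,\qquad\gamma_d(W)\ge\sqrt M/K .$$

From now on, $A,B,C,\pi,q$ refer to the conditional problem with $k$ columns and data $W$. Let $\tilde\pi=\pi\,1\{\|A\|,\|B\|\le K_1\sqrt M\}$, and define
$$\mathcal Q(B,B')=\int\sqrt{\tilde\pi(A,B)\,\tilde\pi(A,B')}\,dA .$$
Two applications of Cauchy–Schwarz give
$$\Big(\int\sqrt{\tilde\pi q_Aq_B}\Big)^4\le\iint\mathcal Q^2\,dB\,dB'.\tag{18}$$

Under $\pi(A\mid B)$, the rows are independent Gaussians with precision $\Lambda=I+CB^\top BC/\sigma^2$. Their mean matrix $\bar A$ satisfies $\bar A\Lambda=W^\top BC/\sigma^2$. On the restricted set, $I\preceq\Lambda\preceq KI$ and $\|\bar A\|\le K\sqrt M$. The Gaussian affinity formula and the strong concavity of $\log\det$ on bounded sets give
$$-\log\int\sqrt{\pi(A\mid B)\pi(A\mid B')}\,dA\ge\frac{\|\bar A-\bar A'\|_F^2+M\|\Lambda-\Lambda'\|_F^2}K\ge\frac{\|\bar A\Lambda-\bar A'\Lambda'\|_F^2}K .$$
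The last expression is at least $\|\Pi(B-B')\|_F^2/K$, where $\Pi$ projects onto the first $d$ left singular vectors of $W$. Hence the pairs with $\|\Pi(B-B')\|_F^2>\eta dk$ contribute at most $e^{-\eta dk/K}$ to the right side of (18).

For the other pairs, use $\mathcal Q^2\le\tilde\pi(B)\tilde\pi(B')$, where $\tilde\pi(B)$ is the marginal. Given $A$ with $\|A\|\le K_1\sqrt M$, the matrix $\Pi B$ is a $dk$-dimensional Gaussian with covariance at least $I/K$. Any ball of squared radius $\eta dk$ has probability at most $(K\eta)^{dk/2}$. A sufficiently small fixed $\eta$ completes the proof. ∎

### C.3 The Exact Marginal Likelihood Cannot Offset the Cost

**Lemma 18** $\ \log Z_0(\hat C,\hat\sigma^2)\le\log Z_0(0,1)+KM+o(M)\hat H$.

*Proof.* Given $B$, the model makes the columns of $V$ independent with covariance $\hat\sigma^2I+B\hat C^2B^\top$. The law of this matrix is rotation invariant. With $Y=\operatorname{diag}(y_i)$, the ratio $Z_0(\hat C,\hat\sigma^2)/Z_0(0,1)$ is therefore a mixture of the quantities
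$$\ell(D;Y)=(\det D)^{M/2}\;\mathbb E_O\exp\Big(-\frac M2\operatorname{tr}\big((D-I)OYO^\top\big)\Big).$$
Here $O$ is Haar orthogonal. The matrix $D$ is diagonal with entries in $(0,K]$, and its last $L-k$ entries are equal, where $k=\hat H$.

Let $Y'$ be the corresponding diagonal matrix for pure standard Gaussian noise. Since $\ell$ is a likelihood ratio, $\mathbb E\,\ell(D;Y')=1$. Round the entries of $D$ up to multiples of $M^{-2}$. This decreases $\log\ell(D;Y')$ by at most $\operatorname{tr}Y'/(2M)$, and leaves at most $M^{3(k+1)}$ possibilities. Markov's inequality and a union bound show that, with probability tending to one,
$$\log\ell(D;Y')\le4(k+1)\log M+1\qquad\text{for all }k\text{ and }D.$$
By Proposition 6, we can fix a deterministic sequence $Y'$ that satisfies this bound and is regular with true rank zero.

The quantile function of $\mu$ is continuous. Thus (R1) and (R2) imply that $y_i-y_i'\to0$ uniformly over $H^*<i\le L-H^*$. The remaining differences are bounded, as is $\operatorname{tr}(Y-Y')$. Write $D-I$ as a scalar matrix plus a matrix of rank at most $k$. Von Neumann's trace inequality gives, uniformly in $O$,
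$$\big|\operatorname{tr}\big((D-I)O(Y-Y')O^\top\big)\big|\le K+o(1)k .$$
The bound for $Y'$ therefore transfers to $Y$ with the stated error. ∎

By optimality, $Z_\beta(\hat C,\hat\sigma^2)\ge Z_\beta(0,1)=Z_0(0,1)$. Lemmas 17 and 18 give $M\hat H/K\le KM+o(M)\hat H$. Hence $\hat H$ is bounded, which completes the proof of Theorem 4. ∎

## Appendix D. Proof of Theorem 5

Here $\hat r$ is the exact posterior. The solution is also optimal for the fixed model rank $H^*+k$, so Theorem 2 applies. Pass to a subsequence on which $\hat\nu_h\to\nu_h$. Then
$$\sum_h\nu_h^2\le\sum_h\nu_h^{*2}+k\alpha.\tag{19}$$

### D.1 A Necessary Condition for an Unused Component

Since $\hat H<H$, we may activate another component with scale $c$ and reduce the noise variance to $\hat\sigma^2-c^2$. The sum of the new component and the noise has characteristic function
$$e^{-(\hat\sigma^2-c^2)\|\Theta\|_F^2/2}\det(I+c^2\Theta\Theta^\top)^{-1/2}=e^{-\hat\sigma^2\|\Theta\|_F^2/2}\Big(1+\frac{c^4}4\operatorname{tr}\big((\Theta\Theta^\top)^2\big)\Big)+O(c^6).$$
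For fixed $M$ and $c\to0$, the remainder is $O(c^6)$ in $L^1(d\Theta)$.

The Laplacians of $\operatorname{tr}((RR^\top)^2)$ and $\|R\|_F^2$ are $4n\|R\|_F^2$ and $2LM$. The Hermite polynomial with leading term $\operatorname{tr}((RR^\top)^2)$ is therefore
$$\mathcal W(R)=\operatorname{tr}\big((RR^\top)^2\big)-2n\hat\sigma^2\|R\|_F^2+nLM\hat\sigma^4 .$$
By Fourier inversion, the perturbation multiplies the marginal likelihood by
$$1+\frac{c^4}{4\hat\sigma^8}\langle\mathcal W(V-U)\rangle+O(c^6).$$
Optimality forces $\langle\mathcal W(V-U)\rangle\le0$.

By (10), (R2) and Lemma 12, $\hat\sigma^2=1+O(1/M)$. Using the identity in (10) once more,
$$\langle J(V-U)\rangle=\frac{\langle\mathcal W(V-U)\rangle}{LM}+n(\hat\sigma^2-1)^2\le o(1).\tag{20}$$

### D.2 The Effect of Subtracting a Posterior Sample

Put $X=V/(\hat\sigma\sqrt M)$ and $\mathsf U=U/(\hat\sigma\sqrt M)$. We use the expansion
$$\begin{aligned}\operatorname{tr}\big(((X-\mathsf U)(X-\mathsf U)^\top)^2\big)-\operatorname{tr}\big((XX^\top)^2\big)={}&-4\operatorname{tr}(\mathsf U^\top XX^\top X)+2\|X^\top\mathsf U\|_F^2+2\|X\mathsf U^\top\|_F^2\\&+2\operatorname{tr}\big((X^\top\mathsf U)^2\big)-4\operatorname{tr}(X^\top\mathsf U\mathsf U^\top\mathsf U)+\operatorname{tr}\big((\mathsf U\mathsf U^\top)^2\big).\end{aligned}\tag{21}$$

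Write $\simeq$ when a difference tends to zero in posterior probability. By Theorem 2, the vectors $\mathsf a_h=a_h/\sqrt M$ are asymptotically orthonormal, as are the vectors $\mathsf b_h=b_h/\sqrt L$. Thus $\mathsf U\simeq\sum_h\sqrt{\nu_h}\,\mathsf b_h\mathsf a_h^\top$, and we need only consider indices with $\nu_h>0$.

The Gaussian conditional laws of $A$ given $B$, and of $B$ given $A$, yield
$$(1+\nu_h)\mathsf a_h\simeq\sqrt{\nu_h}\,X^\top\mathsf b_h+\sqrt{1+\nu_h}\,g_h,\qquad(\alpha+\nu_h)\mathsf b_h\simeq\sqrt{\nu_h}\,X\mathsf a_h+\sqrt{\alpha+\nu_h}\,g_h'.\tag{22}$$
The $g_h$ are independent centered Gaussian vectors with covariance $I_M/M$, independent of $B$. The $g_h'$ have covariance $I_L/M$ and are independent of $A$.

Taking Gram matrices in (22) gives
$$\mathsf b_i^\top XX^\top\mathsf b_h\simeq(1+\nu_h)1_{i=h},\qquad\|X\mathsf a_h\|^2\simeq\alpha+\nu_h .$$
Pairing the first relation in (22) with $X^\top\mathsf b_i$ gives $\mathsf b_i^\top X\mathsf a_h\simeq\sqrt{\nu_h}\,1_{i=h}$. Pairing it with $X^\top Xg_h$, and using $\|Xg_h\|^2\simeq\alpha$, gives $g_h^\top X^\top X\mathsf a_h\simeq\alpha/\sqrt{1+\nu_h}$. Pairing it with $X^\top X\mathsf a_h$ then gives
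$$\sqrt{\nu_h}\,\mathsf b_h^\top XX^\top X\mathsf a_h\simeq(1+\nu_h)(\alpha+\nu_h)-\alpha=\nu_h(1+\alpha+\nu_h).$$

Substituting these limits, (21) tends to $-\sum_h(2(1+\alpha)\nu_h+\nu_h^2)$. Also, $\|X-\mathsf U\|_F^2-\|X\|_F^2\simeq-\sum_h\nu_h$. The linear terms cancel in $J$, and Lemma 12 provides uniform integrability. Therefore
$$\langle J(V-U)\rangle-J(V)\to-\frac1\alpha\sum_h\nu_h^2 .$$
Together with (19) and (20), this proves the theorem. ∎

## Appendix E. Proof of Theorem 8, Corollary 9, and Theorem 10

By Proposition 6 and interlacing, the limits in (R1) and (R2) hold in probability. The quantity $\sum_iy_i-L$ has bounded mean and variance. Consequently, from any sequence of events whose probabilities stay bounded away from zero, we can select a regular sequence of matrices. A property that eventually holds along every regular sequence therefore holds with probability tending to one.

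*Proof of Theorem 8.* Along a regular sequence, Theorem 4 gives $\hat H\le H_0$, and we may take $H_0\ge H^*$. The solution is then also optimal for the model rank $\min\{H,H_0\}$, which is constant along subsequences. Since nonzero scales are at least $\nu_0$, along any convergent subsequence $\hat H$ eventually equals the number of nonzero limits. Theorem 2 gives the claimed bounds. ∎

*Proof of Corollary 9.* For an integer $i\ge2$, consider all problems with $H^*\le i$, $H^*\le H\le(1-1/i)L$, and
$$\underline\tau_{1/i}+1/i\le\gamma_h(U^*)^2/M\le i\qquad(h\le H^*).$$
By Theorem 8 and a subsequence argument, the failure probability at $\beta=1/i$ tends to zero uniformly over this class. Choose strictly increasing $M_i$ such that it is at most $1/i$ for $M\ge M_i$. Set $\beta_M=1/i$ for $M_i\le M<M_{i+1}$. Since $\underline\tau_{1/i}\to\sqrt\alpha$, every problem in the corollary eventually belongs to the class in use. ∎

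*Proof of Theorem 10.* Let $s=\|\mathcal E\|_F^2/(LM)=1+O_P(1/M)$. Then
$$J(\mathcal E)=s^2\Big(\frac{LM\operatorname{tr}((\mathcal E\mathcal E^\top)^2)}{\|\mathcal E\|_F^4}-n\Big)+n(s-1)^2 .$$
By Proposition 7, $J(\mathcal E)$ converges in law to a Gaussian with mean $\kappa$ and variance $4$.

Let $X=\mathcal E/\sqrt M$, and let $u,v$ be deterministic unit vectors. Second moment bounds give, in probability,
$$u^\top Xv\to0,\qquad\|X^\top u\|^2\to1,\qquad\|Xv\|^2\to\alpha,\qquad u^\top XX^\top Xv\to0 .$$
For the last limit, expand $\sum u_l\mathcal E_{lm}\mathcal E_{l'm}\mathcal E_{l'm'}v_{m'}$ into three groups:

- Terms with $l\ne l'$ and $m\ne m'$ are orthogonal, with total second moment at most $LM$.
- Terms with exactly one coincidence sum to $(L+M-2)u^\top\mathcal Ev$ plus a remainder with second moment $O(M)$.
- Terms with both coincidences have a sum with mean $O(M)$ and bounded variance.

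The whole sum is thus $O_P(M)=o_P(M^{3/2})$, as required.

Applying (21) with $\mathsf U=-U^*/\sqrt M$ now gives $J(V)-J(\mathcal E)\to\alpha^{-1}\sum_h\nu_h^{*2}$ in probability. By Theorem 5, for every $\eta>0$,
$$\Pr\big(\hat H\le H^*+k,\ J(\mathcal E)>k+\eta\big)\to0 .$$
Hence $\limsup\Pr(\hat H\le H^*+k)\le\Phi((k+\eta-\kappa)/2)$. Letting $\eta\to0$ completes the proof. ∎
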